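# Sparse Learning from the Last Solution with I.I.D. Smooth Losses: A Tight log κ Penalty at Step Size 1/(λt), and Its Removal at 2/(λt) for T ≥ κ³

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study LastSL, which runs $T$ steps of stochastic gradient descent (SGD) with step size $1/(\lambda t)$ and then applies a sparse online-to-batch conversion to the last solution. The samples are i.i.d., every loss is $\lambda$-strongly convex and $L$-smooth, and all (sub)gradients on the domain are bounded by $G$. The published bound exceeds the optimal rate $G^2/(\lambda T)$ by a factor of at least $\kappa=L/\lambda$. We show that the worst-case factor is $\Theta(\log\kappa)$ for large $\kappa$ and every $T\ge\kappa$. The lower bound uses only bounded additive i.i.d. noise. It holds in dimension polynomial in $T$, with a zero or very small regularizer, and it also applies to the last iterate of plain SGD. We then show that the penalty depends on the constant in the step size. With step size $2/(\lambda t)$ and proximal steps on the regularizer, the last solution and its conversion both have expected error $O(G^2/(\lambda T))$ for all $T\ge\kappa^3$, in every dimension.

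**Index Terms**—Sparse learning, stochastic composite optimization, last iterate, lower bounds

## 1 Introduction

Stochastic Composite Optimization (SCO) is the problem

$$\min_{w\in\mathcal W}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_z f(w,z),$$

where $\Psi$ is a regularizer such as the $\ell_1$ norm. Zhang et al. [1] proposed a two-phase scheme for it. Phase one runs SGD. Phase two applies one composite gradient mapping with the regularizer at full strength, so that small coordinates become exactly zero.

Their algorithm LastSL applies this conversion to the last solution of SGD. For $\lambda$-strongly convex and $L$-smooth losses, the leading term of its bound is $LG^2\log(\log T/\delta)/(\lambda^2T)$. The authors identify the factor $\lambda^{-2}$ as a drawback and turn to averaging to avoid it. This leaves open how much of the factor is real.

Existing lower bounds do not answer this question. The example of Harvey et al. [5] is nonsmooth and relies on subgradient steps that overshoot. In the setting of [1], every gradient step after the first $\kappa=L/\lambda$ is a contraction. The samples are also i.i.d., so the noise cannot be scheduled to do its damage just before time $T$.

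We prove three results under the assumptions of Section 3.

- For $T\ge\kappa$, LastSL has error $O\big(G^2(\log\kappa+\log(1/\delta))/(\lambda T)\big)$ with probability $1-\delta$ (Theorem 1).
- The term $\log\kappa$ is necessary for all large $\kappa$ and all $T\ge\kappa$ (Theorem 2). The example has additive i.i.d. noise, dimension at most $T^7$, and a zero or very small regularizer.
- With step size $2/(\lambda t)$ and proximal steps on $\Psi$, the expected error is $O(G^2/(\lambda T))$ once $T\ge\kappa^3$ (Theorem 3).

When $\Psi=0$, the methods in the last two results differ only in the step size. Thus doubling the classical step size improves the worst-case error of the last iterate by an unbounded factor.

## 2 Related Work

### 2.1 The Last Solution of SGD

For smooth, strongly convex objectives, the classical last-iterate bound is $O(\kappa G^2/(\lambda T))$ [2], [3]. Recent high probability bounds keep a term linear in $\kappa$ [9]. Without smoothness, the bound is $O(G^2\log T/(\lambda T))$ [4], and it is tight [5]. Liu and Zhou [6] treat smooth and composite problems, and their bounds for both $1/(\lambda t)$ and $2/(\lambda(t+1))$ contain $\log T$. The logarithm can be removed by averaging [2], [5], [10] or by step sizes that depend on the horizon [8]. Horizon-free step sizes are studied in [11], [12].

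For i.i.d. smooth convex losses, the last-iterate bounds of [13], [14], [15] contain logarithmic factors, and these papers ask whether such factors are needed. Additive i.i.d. noise in dimension one is studied in [16], [17], with step sizes of order $1/\sqrt T$ and $1/\sqrt t$. For the setting of [1] with $T\gg\kappa$, we know of no earlier lower bound that grows with $\kappa$. We also know of no earlier last-iterate bound for a step size proportional to $1/(\lambda t)$ whose leading term is free of both $\kappa$ and $\log T$ under these assumptions alone.

### 2.2 Techniques

Theorem 1 uses the moving comparator of Zamani and Glineur [7], which was brought to the stochastic setting in [6]. Theorem 2 builds a convex function from prescribed values and slopes, as in convex interpolation [18] and in [5]. Here one function must fit all orderings of the samples at once. Theorem 3 couples two runs through the contractivity of gradient steps, as in stability analysis [19]. Comparing two discretizations with different step sizes is a classical device for nonlinear semigroups [20].

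## 3 Preliminary and Notation

**Definitions.** Let $w_*$ minimize $\phi$ over $\mathcal W$. The error of a point is $\mathcal E(w)=\phi(w)-\phi(w_*)$.

**Notations and Assumptions.** The set $\mathcal W\subset\mathbb R^d$ is closed, convex and contains $0$. The samples $z_1,z_2,\dots$ are i.i.d. Each $f(\cdot,z)$ is $\lambda$-strongly convex and $L$-smooth on $\mathbb R^d$, and $\Psi$ is convex on $\mathbb R^d$. On $\mathcal W$, the gradients of the losses and the subgradients of $\Psi$ have norm at most $G$.

We fix $\alpha\in(0,1)$ and take $T\ge4$ with $\alpha T$ an integer. Constants in $O(\cdot)$ may depend on $\alpha$. We write $\operatorname{avg}$ for the average over $(1-\alpha)T<t\le T$, and $\xi_t=\nabla F(w_t)-\nabla f(w_t,z_t)$.

**Goal.** We seek the worst-case error of Algorithm 1, which is Algorithm 2 of [1] with the conversion taken over $\mathcal W$.

> **Algorithm 1.** LastSL
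>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$, set $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\frac1{\lambda t}(\nabla f(w_t,z_t)+\partial\Psi(w_t))\big)$.
> 3. Set $\hat g=\operatorname{avg}\nabla f(w_t,z_t)$.
> 4. Return $\widetilde w=\arg\min_{w\in\mathcal W}\ \langle\hat g,w\rangle+L\|w-w_T\|^2+\Psi(w)$.

## 4 The Rate of Sparse Learning Based on the Last Solution

We first give matching upper and lower bounds for Algorithm 1, and then change its step size.

### 4.1 Upper Bound for the Step Size 1/(λt)

**Theorem 1.** *Let $T\ge\kappa$ and $\delta\in(0,1/e)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E(\widetilde w)=O\Big(\frac{G^2(\ln\kappa+\ln(1/\delta))}{\lambda T}\Big).$$

*If $\Psi=0$ and $\nabla F(w_*)=0$, the same bound holds for $\mathcal E(w_T)$.*

The proof uses the following lemma, which holds for any phase one with iterates in $\mathcal W$.

**Lemma 1.** *For every $v\in\mathcal W$,*

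$$\mathcal E(\widetilde w)\le4\mathcal E(v)+L\|v-w_T\|^2+3\operatorname{avg}\mathcal E(w_t)+\tfrac{3}{2L}\|\operatorname{avg}\xi_t\|^2 .$$

**Proof of Lemma 1.** The conversion objective is $2L$-strongly convex, so

$$\langle\hat g,\widetilde w-v\rangle+\Psi(\widetilde w)-\Psi(v)\le L\|v-w_T\|^2-L\|\widetilde w-v\|^2 .$$

Adding the smoothness inequality for $F$ at $v$ and using Young's inequality gives

$$\mathcal E(\widetilde w)\le\mathcal E(v)+L\|v-w_T\|^2+\tfrac1{2L}\|\nabla F(v)-\hat g\|^2 .$$

For $w\in\mathcal W$, smoothness and the optimality of $w_*$ give

$$\tfrac1{2L}\|\nabla F(w)-\nabla F(w_*)\|^2\le F(w)-F(w_*)-\langle\nabla F(w_*),w-w_*\rangle\le\mathcal E(w).$$

To finish, split $\nabla F(v)-\hat g$ into $\nabla F(v)-\nabla F(w_*)$, $\operatorname{avg}(\nabla F(w_*)-\nabla F(w_t))$ and $\operatorname{avg}\xi_t$. □

**Proof of Theorem 1.** Put $g_t=\nabla F(w_t)+\partial\Psi(w_t)$ and $\epsilon=G^2\ln(1/\delta)/(\lambda T)$. For $v\in\mathcal W$, the update gives

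$$\langle g_t,w_t-v\rangle\le\tfrac{\lambda t}2\big(\|w_t-v\|^2-\|w_{t+1}-v\|^2\big)+\tfrac{2G^2}{\lambda t}+\langle\xi_t,w_t-v\rangle.\tag{1}$$

For predictable vectors $d_t$ and $\omega>0$, Hoeffding's lemma and Ville's inequality show that, with probability $1-\delta$,

$$\sum_{t\le n}\langle\xi_t,d_t\rangle\le\frac{\omega G^2}2\sum_{t\le n}\|d_t\|^2+\frac{\ln(1/\delta)}\omega\quad\text{for all }n.\tag{2}$$

First take $v=w_*$ and write $r_t=\|w_t-w_*\|$. The left side of (1) is at least $\mathcal E(w_t)+\lambda r_t^2/2$, and $\mathcal E(w_t)\ge\lambda r_t^2/2$. Multiply (1) by $\sqrt t$ and sum. Using $t^{3/2}-(t-1)^{3/2}\le\frac32\sqrt t$ and (2) with $\omega=\lambda/(4G^2\sqrt T)$, we get

$$\tfrac14\sum_{t\le n}\sqrt t\,\mathcal E(w_t)+\tfrac\lambda2n^{3/2}r_{n+1}^2\le8T^{3/2}\epsilon\qquad(n\le T).$$

Hence $\operatorname{avg}\mathcal E(w_t)=O(\epsilon)$ and $\lambda r_{t_1}^2=O(\epsilon)$, where $t_1=\lceil T/2\rceil$.

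Next, for $t_1\le t<T$, define

$$h_t=T+\lceil T/\kappa\rceil-t,\qquad c_t=\frac3{h_t},\qquad v_t=\frac{v_{t-1}+c_tw_t}{1+c_t},\qquad d_t=w_t-v_t,$$

starting from $v_{t_1-1}=w_*$. Convexity gives $\phi(v_t)-\phi(v_{t-1})\le c_t\langle g_t,d_t\rangle$. Apply (1) with $v=v_t$ and sum over $t$.

Since $w_{t+1}-v_t=(1+c_{t+1})d_{t+1}$ and $h_{t+1}\le3t$, the coefficient of $\|d_{t+1}\|^2$ for $t_1\le t\le T-2$ is

$$\frac\lambda2\big[(t+1)c_{t+1}-tc_t(1+c_{t+1})^2\big]\le\frac{3\lambda}2\cdot\frac{h_{t+1}-5t}{h_{t+1}^2}\le-\frac{\lambda T}6c_{t+1}^2 .$$

These terms absorb the noise, by (2) applied to $c_td_t$ with $\omega=\lambda T/(3G^2)$. The terms at $t_1$ are $O(\lambda r_{t_1}^2)$. Also $\sum c_t\le3\ln(1+\kappa)$ and $c_{T-1}\lambda(T-1)/2\ge L/4$. Therefore

$$\mathcal E(v_{T-1})+\tfrac L4\|w_T-v_{T-1}\|^2=O\Big(\epsilon+\frac{G^2\ln\kappa}{\lambda T}\Big).$$

By Pinelis [21], a sum of $n$ martingale differences of norm at most $2G$ has norm above $r$ with probability at most $2e^{-r^2/(8G^2n)}$. So $\|\operatorname{avg}\xi_t\|^2/L=O(\epsilon)$ with probability $1-\delta$. Lemma 1 with $v=v_{T-1}$ proves the first claim, after replacing $\delta$ by $\delta/3$.

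Under the hypotheses of the second claim, smoothness gives $\mathcal E(w_T)\le2\mathcal E(v)+L\|w_T-v\|^2$, which proves it. □

### 4.2 Lower Bound for the Step Size 1/(λt)

**Theorem 2.** *There are an absolute constant $c>0$ and a constant $\kappa_0=\kappa_0(\alpha)$ with the following property. Let $G,\lambda>0$ and $\kappa_0\le\kappa\le T$. Then there are a ball $\mathcal W\subset\mathbb R^d$ with $d\le T^7$, and losses*

$$f(w,z)=f_0(w)-\langle v_z,w\rangle,\qquad z\text{ uniform on a finite set},$$

*that satisfy the assumptions of Section 3, such that for every convex $(G/T)$-Lipschitz $\Psi$, Algorithm 1 has*

$$\min\{\mathcal E(w_T),\mathcal E(\widetilde w)\}\ge c\,\frac{G^2\ln\kappa}{\lambda T}$$

*with probability at least $1-1/T$.*

The theorem covers $\Psi=0$ and $\Psi=\gamma\|\cdot\|_1$ with $\gamma\le G/(T\sqrt d)$.

We will prescribe a point, a slope and a value for every sequence of distinct samples, and show that one convex function nearly fits them all. Informally, the state has four parts.

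- A *memory* gains a constant amount of objective value each time the remaining time halves. Its input varies with time, which by itself violates convexity.
- *Stamps* record the arrival times of recent samples and repair this violation.
- A *counter* supplies the slack needed to start the process.
- A *trigger* converts a fixed noise vector into the input of the memory.

**Parameters.** Set

$$J=\lfloor\tfrac1{14}\log_2\kappa\rfloor,\quad K=2^J,\quad k=K^6,\quad t_0=K^{-4},\quad\zeta=K^{-2},\quad N=T-1\ge K^{13}.$$

The constants $M,Q,R,\Lambda,m_1\ge1$ and $h_0$ are fixed in Lemma 6. In this subsection, $c_i$ and $C_i$ are absolute constants, and $C(\cdot)$ depends only on its argument. Constants in $O(\cdot)$ may depend on all of these, but not on $\kappa$, $T$ or the samples. We take $\kappa$ sufficiently large.

**Histories.** Let $Z$ be a set of $T^3$ labels. Each label has mass $1/N$. We write $\int_z$ for $\frac1N\sum_z$ and use the corresponding $L^2$ norms.

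In this subsection $t\in(0,1]$ denotes rescaled time. A *history* $A$ is a time $t$ together with distinct labels $z_1,\dots,z_{\lfloor Nt\rfloor}$. The label $z=z_i$ has birth time $s_z=i/N$ and age $a_z=t-s_z$. Other labels have age $\infty$, and all their coordinates below are zero. We repeatedly replace $\int_z\varphi(a_z)$ by $\int_0^t\varphi(a)\,da$. The error is $O(1/N)$ times the sum of the supremum and the total variation of $\varphi$.

Put $h=1+1/K-t$ and $u=\log_2(1/h)$. Fix a smooth nondecreasing $\theta$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac34,1]$. For $1\le j\le J$, let

$$\rho(x)=\big(R-\ln(1+|x|)\big)_+,\qquad\rho_j(t)=\theta(t)\,\rho(j-u(t)).$$

**The state.** The vector $X_A$ has one block for each label $z$. The block of a born label has four parts.

1. The counter is $M(1-a_z/2)$.

2. The trigger is $Qq_z$, where $q_z=e^{-ka_z}$.

3. The memory is $p_z=(1-q_z^2)p_z^\circ$. Here $p^\circ_z=(x_z^j,y^j_{z,\cdot})_{j\le J}\in(\mathbb R\oplus L^2(Z))^J$, with
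$$x_z^j=\rho_j(s_z)\Big(\frac{s_z}t\Big)^{2^j},\qquad y^j_{z,\bar z}=\frac{2^{j/2}}{4R}\,\rho_j(s_z)\,x^j_{\bar z}\,\mathbf 1[s_{\bar z}\le s_z].$$

4. The stamp is $\Lambda U(t,a_z)$. It lies in $L^2(\mathbb R;\mathbb C)$, viewed as a real Hilbert space, and
$$U(t,a)(x)=\vartheta(h)\,\beta(t,a)\,\psi\Big(\frac{x-(t-a)}{h/\Omega}\Big),\qquad\beta(t,a)=\frac{b(a/h)}{\sqrt h}\,e^{\mathrm i\mu(a/h+\ln h)}.$$

In part 4, $\psi(x)=\operatorname{sign}(x)e^{-|x|}$. The function $b$ is real, smooth and compactly supported in $(0,1)$, with $\int b^2=1$. The smooth cutoff $\vartheta$ equals $1$ for $h\le1/200$ and $0$ for $h\ge1/100$. The constants $\mu$ and $\Omega\ge1$ are fixed in Lemma 5.

When $z$ is born, $X$ jumps by the fixed vector $\iota_z$ that has $M$ and $Q$ in the first two parts of block $z$. Between births $X$ is continuously differentiable. Define

$$g_A=-\dot X_A,\qquad w_A=X_A/t.$$

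Let $B$ multiply level $j$ of the memory by $2^j$, and put

$$n(t)=\Big(\rho_j(t),\ \frac{2^{j/2}}{4R}\rho_j(t)\,x^j(t)\Big)_{j\le J}.$$

Then $p_z^\circ=(s_z/t)^Bn(s_z)$, so the memory part of $g_A$ is

$$Bp_z/t-2kq_z^2p_z^\circ.\tag{3}$$

We have $2^j\|x^j\|^2\le R^2$, and at any time at most $C(R)$ of the $\rho_j$ are nonzero. Hence $\|n\|,\|p_z^\circ\|\le C(R)$, and both vanish for $t\le\frac12$. The definitions now give

$$\|X_A\|=O(1),\qquad\|g_A\|=O(\sqrt k)=O(K^3).\tag{4}$$

**The values.** Let $|A|=\lfloor Nt\rfloor/N$. The value $V_A$ is the sum of

$$V^{\rm cnt}=\frac M2\int_zw^{\rm cnt}_z-\frac{M^2}8|A|,\qquad V^{\rm trg}=\frac{Q^2}{2t},\qquad V^{\rm mem}=\frac{\langle p,Bp\rangle}{2t^2}-\frac{\|n\|^2}{4t},\qquad V^{\rm stp}=0.$$

In Lemmas 2–6, $A$ and $A'$ are any two histories with $t,t'\ge t_0$, and primed quantities belong to $A'$. We must show that

$$\operatorname{Gap}=V_{A'}-V_A-\langle g_A,w_{A'}-w_A\rangle$$

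is almost nonnegative. It is a sum over the four parts. We use the notation

$$\tau=|t-t'|,\qquad m=|u-u'|,\qquad D=\sum_j(\rho_j(t)-\rho_j(t'))^2,$$

$$S=\Big\|B^{1/2}\Big(\frac{p^\circ}t-\frac{p^{\circ\prime}}{t'}\Big)\Big\|^2,\qquad I=\frac1h\int_{z:\,a_z\le h}\min\Big\{1,\frac{|a_z-a_z'|}h\Big\}.$$

The quantity $I$ measures how much the histories disagree about the ages of recent labels.

**Lemma 2.** $\operatorname{Gap}^{\rm cnt}+\operatorname{Gap}^{\rm trg}\ge\frac{M^2}8\tau+\frac{Q^2}2k\|q-q'\|^2-O(\zeta)$.

**Proof of Lemma 2.** The counter slope is $M/2$ on the labels of $A$. Every label of $A'$ has $w_z^{{\rm cnt}\prime}\ge M/2$. Thus

$$\operatorname{Gap}^{\rm cnt}=\frac M2\int_{z\in A'\setminus A}w_z^{{\rm cnt}\prime}-\frac{M^2}8(|A'|-|A|)\ge\frac{M^2}8\big||A'|-|A|\big|\ge\frac{M^2}8\Big(\tau-\frac1N\Big).$$

For $t\ge t_0$, up to errors $O(k/N+e^{-2kt_0})=O(\zeta t_0)$, we have

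$$k\|q\|^2=\tfrac12,\qquad k\|q^2\|^2=\tfrac14.\tag{5}$$

The trigger slope is $kQq$. Polarization and (5) give $\operatorname{Gap}^{\rm trg}=Q^2k\|q-q'\|^2/(2t')+O(\zeta)$. □

**Lemma 3.** $\operatorname{Gap}^{\rm mem}\ge S/4-2D-C(R)\big(\tau+k\|q-q'\|^2\big)-O(\zeta)$.

**Proof of Lemma 3.** The first terms of (3) and of $V^{\rm mem}$ contribute $\frac12\|B^{1/2}(p/t-p'/t')\|^2$. Since $\|p-p^\circ\|=O(k^{-1/2})$, this equals $S/2+O(K/\sqrt k)=S/2+O(\zeta)$.

Now consider the second terms. During a time interval of length $a$ that starts at a birth, each $\rho_j$ and each decay factor changes by $O(Ka)$. The labels born in that interval have mass at most $a$. Hence $\|p_z^\circ-n(t)\|=O(Ka_z+\sqrt{Ka_z})$, and

$$k\int_zq_z^2\|p_z^\circ-n\|=O(\sqrt{K/k})=O(\zeta).$$

The same holds for $A'$. Since $q^2\le2q'^2+2(q-q')^2$, we may replace $p_z^\circ$ by $n$ and $p_z^{\circ\prime}$ by $n'$ in $2k\int_zq_z^2\langle p_z^\circ,p_z'\rangle$. The cost is at most $C(R)k\|q-q'\|^2+O(\zeta)$.

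By (5),

$$2k\int_zq^2(1-q'^2)=\tfrac12+k\|q^2-q'^2\|^2+O(\zeta),$$

and $\|q^2-q'^2\|\le2\|q-q'\|$. Therefore

$$\Big|2k\int_zq_z^2\langle p_z^\circ,p_z'\rangle-\tfrac12\langle n,n'\rangle\Big|\le C(R)k\|q-q'\|^2+O(\zeta).$$

Apply this to the pairs $(A,A')$ and $(A,A)$. Up to errors of this size, the second terms contribute

$$\frac{\langle n,n'\rangle}{2t'}-\frac{\|n\|^2}{4t}-\frac{\|n'\|^2}{4t'}\ \ge\ -\|n-n'\|^2-C(R)\tau.$$

Here we used that $n$ vanishes for $t\le\frac12$, so each $1/t$ may be replaced by $1/\max\{t,\frac12\}$.

Finally, at each level write

$$\rho_jx^j-\rho_j'x^{j\prime}=(\rho_j-\rho_j')x^j+\rho_j't\Big(\frac{x^j}t-\frac{x^{j\prime}}{t'}\Big)+\rho_j'(t-t')\frac{x^{j\prime}}{t'} .$$

This gives $\|n-n'\|^2\le D+\frac3{16}(D+S)+C(R)\tau$, and the lemma follows. □

**Lemma 4.** *Let $e_j(t)=2^{j/2}\|x^j(t)\|/t$. There is $h_0=h_0(R)\le1/200$ such that the following hold.*

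*(a) If $h,h'\le\frac14$, then $D\le C_0\min\{m^2,m\}$.*

*(b) If $h,h'\le h_0$ and $m\ge4$, then $S\ge\frac m8(\min\{R,\ln m\}-C_1)_+^2$. Also, $\sqrt2\,e_j(1)\ge R-C_1$ for $\log_2(1/h_0)\le j\le J$.*

*(c) If $h\le\frac1{100}$, $h'\le\frac1{50}$, $m\le m_1$ and $R\ge2\ln(m_1+5)$, then $S\ge c_2R^2I-O(\zeta)$.*

**Proof of Lemma 4.** (a) If $|x-x'|=m$, then $|\rho(x)-\rho(x')|\le\ln\big(1+m/(1+\min\{|x|,|x'|\})\big)$. Hence

$$D\le4\sum_{i\ge1}\ln^2(1+m/i)\le C_0\min\{m^2,m\}.$$

(b) Let $h\le h_0$ and $2^{-j}\le h_0$. Up to $O(\zeta)$, we have $2e_j(t)^2=\int\rho_j^2\,d\nu$, where

$$d\nu=t^{-2}\,2^{j+1}(s/t)^{2^{j+1}}ds\quad\text{on }[0,t].$$

As $h_0\to0$, the mass of $\nu$ tends to $1$ and its mass on $[0,\frac34]$ tends to $0$, uniformly. In the variable $v=2^j(t-s)$, its density is at most $4e^{-2v}$.

If $j\ge u$, then $\rho_j(s)\le\rho(j-u)$ for all $s\le t$. For small $h_0(R)$, this gives $\sqrt2e_j(t)\le\rho(j-u)+1$.

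If $j\le u$, then $2^jh(s)\in[v,1+v]$. So $R-\rho_j(s)\le\ln(2+|\log_2v|)$ for $s\ge\frac34$. The right side has $L^2(\nu)$ norm bounded by an absolute constant. For small $h_0(R)$, the triangle inequality gives $\sqrt2e_j(t)\ge R-C_2$. This proves the second claim.

For the first claim, suppose by symmetry that $u'=u+m$. At least $m/4$ integers $j$ lie in $[u+m/2,u']$. For each of them,

$$\sqrt2\,(e_j(t')-e_j(t))\ge\min\{R,\ln(1+m/2)\}-C_2-1.$$

Now use $S\ge\sum_j(e_j(t)-e_j(t'))^2$, and take $C_1=C_2+2$.

(c) Take $j=\lfloor u\rfloor$, so that $\frac12<2^jh\le1$. In either history, a label of age $a\le10h$ has birth time $s\ge\frac34$ and $|j-u(s)|\le m_1+4$. Hence $\rho_j(s)\ge R/2$, and its coordinate $x^j$ is at least $\frac R2e^{-2a/h}$. At every age, $x^j\le Re^{-a/(2h)}$.

Fix $z$ with $a_z\le h$. If $a_z'>10h$, then $x_z^j/t-x_z^{j\prime}/t'\ge R/20$. This coordinate contributes at least a constant times $R^2/h$ to the integrand of $S$.

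If $a'_z\le10h$, consider the columns $y^j_{\cdot,z}/t$ and $y^{j\prime}_{\cdot,z}/t'$. Each is supported on the labels born no earlier than $z$ in its own history. On its support, each is at least a constant times $R2^{j/2}$. The masses of the two supports differ by at least $|a_z-a_z'|-1/N$. So this column contributes at least a constant times $R^2(|a_z-a_z'|-1/N)/h^2$.

Different labels $z$ use different coordinates, and integrating over $z$ proves (c). □

**Lemma 5.** *There are absolute constants $\mu$ and $\Omega$ for which $\sigma=\operatorname{Gap}^{\rm stp}/\Lambda^2$ satisfies the following.*

*(a) $|\sigma|\le C_3$, and $\sigma=0$ if $h\ge\frac1{100}$.*

*(b) If $m\le1$, then $\sigma\ge-C(m_1)I-O(\tau/h)$.*

*(c) If $m\le m_1$ and $h,h'\le\frac1{200}$, then $\sigma\ge c_3\min\{m^2,1\}-C(m_1)I-O(\tau+\zeta)$.*

**Proof of Lemma 5.** A dot denotes $\partial_t+\partial_a$, which keeps the birth time fixed. Put $\chi(x)=xe^{-|x|}$. Then

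$$\dot U=(\vartheta\beta)^{\cdot}\,\psi-\vartheta\beta\,\chi/h,$$

where $\psi$ and $\chi$ take the same argument as in $U$. Define

$$e(a,a')=\langle\dot U(t,a),U(t',a')\rangle,\qquad E(A,A')=\int_ze(a_z,a_z').$$

Then $\sigma=E(A,A')/t'-E(A,A)/t$.

For $\varphi\in\{\psi,\chi\}$, the integral $\int\varphi(\frac{x-s}\ell)\psi(\frac{x-s'}{\ell'})\,dx$ is at most $2\ell$ in absolute value. It is $4$-Lipschitz in $s'$, because $\psi$ has total variation $4$, and it is $2$-Lipschitz in $\ell'$. The first fact gives

$$|e(a,a')|\le C_4\big(h|\dot\beta(t,a)|+|\beta(t,a)|\big)\,|\beta(t',a')|.$$

Cauchy–Schwarz bounds $|E|$ by an absolute constant. Since $U$ and $\dot U$ vanish for $h\ge\frac1{100}$, part (a) follows.

Let $m\le m_1$. The same facts show that $|e|\le C(m_1)/h$, and that $e$ is $C(m_1)/h^2$-Lipschitz in each of $a,a',t'$. Also, $e$ vanishes for $a>h$. Thus

$$\Big|E(A,A')-\int_ze(a_z,a_z)\Big|\le C(m_1)I.\tag{6}$$

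If $m\le1$, moving $t'$ to $t$ changes the integral in (6) by $O(\tau/h)$ and turns it into $E(A,A)$. This proves (b).

For (c), put $r=h'/h$ and $\varpi=\Omega(1-r)$. Define

$$\Gamma_\varphi(\varpi,r)=\int\varphi(x)\,\psi\Big(\frac{x-\varpi}r\Big)dx,$$

$$P(r)=\operatorname{Re}\int\beta(t,a)\overline{\beta(t',a)}\,da,\qquad P_1(r)=h\operatorname{Re}\int\dot\beta(t,a)\overline{\beta(t',a)}\,da .$$

By scaling, $P$ and $P_1$ depend only on $r$. They are smooth and bounded on $(0,\infty)$. Labels of equal age have birth times that differ by $t'-t=h(1-r)$. So, up to $O(\zeta)$, the integral in (6) equals

$$\Phi(r)=\Omega^{-1}\big[P_1(r)\Gamma_\psi(\varpi,r)-P(r)\Gamma_\chi(\varpi,r)\big],$$

and $E(A,A)=\Phi(1)+O(\zeta)$. It remains to show that

$$\Phi(r)-\Phi(1)\ge c_3\min\{m^2,1\}.\tag{7}$$

We have $P(1)=1$, $\partial_rP(1)=0$ and $P_1(1)=0$. Writing $b_x=db/dx$, differentiation gives

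$$\partial_rP_1(1)=\mu^2\int x(1-x)b^2\,dx-\int\big[(b/2+xb_x)^2+xb_x^2\big]dx.$$

Choose $\mu$ so that this equals $\frac12$. Direct integration gives

$$\Gamma_\psi(0,1)=1,\qquad\partial_r\Gamma_\chi(0,1)=\int\chi^2=\tfrac12,\qquad\Gamma_\chi(\varpi,1)=\tfrac12e^{-|\varpi|}(1+|\varpi|-\varpi^2).$$

In particular, $\frac12-\Gamma_\chi(\varpi,1)\ge c_4\min\{\varpi^2,1\}$.

For $|1-r|\le\frac12$, the functions $\Gamma_\psi$ and $\partial_r\Gamma_\chi$ are bounded and Lipschitz in $(\varpi,r)$. By the choice of $\mu$, the first-order terms in $r-1$ cancel at $\varpi=0$. Hence

$$\big|P_1(r)\Gamma_\psi(\varpi,r)-P(r)\Gamma_\chi(\varpi,r)+\Gamma_\chi(\varpi,1)\big|\le C_5|1-r|\min\{1,|\varpi|\},$$

where $C_5$ does not depend on $\Omega$.

Let $c_5=\min\{\frac12,c_4/(2C_5)\}$ and $\Omega\ge1/c_5$. For $|1-r|\le c_5$, the last bound is at most $\frac{c_4}2\min\{\varpi^2,1\}$. So $\Omega(\Phi(r)-\Phi(1))\ge\frac{c_4}2\min\{\varpi^2,1\}$ in this range.

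For $|1-r|>c_5$, we have $|\varpi|\ge\frac12c_5\Omega\max\{1,r\}$. Then $\Gamma_\psi$ and $\Gamma_\chi$ tend to $0$ uniformly as $\Omega\to\infty$. For large $\Omega$, this gives $\Omega(\Phi(r)-\Phi(1))\ge\frac14$. The two ranges together prove (7). □

**Lemma 6.** *The constants can be chosen so that $\operatorname{Gap}\ge-O(\zeta)$ for all pairs of histories with $t,t'\ge t_0$.*

**Proof of Lemma 6.** Choose the constants in this order.

1. Take $m_0\ge4$ with $(\ln m_0-C_1)_+^2\ge64(2C_0+1)$.
2. Take $\Lambda$ with $c_3\Lambda^2\ge2C_0m_0$, and put $m_1=\max\{m_0,C_3\Lambda^2\}$.
3. Take $R\ge2\ln(m_1+5)$ with $c_2R^2/8\ge\Lambda^2C(m_1)$, where $C(m_1)$ is from Lemma 5.
4. Take $h_0=h_0(R)$ from Lemma 4.

We claim that

$$S/4-2D+\Lambda^2\sigma\ge-O(\tau+\zeta),\tag{8}$$

with a constant that does not involve $M$ or $Q$.

Suppose first that $h,h'\le h_0$. For $m\ge m_0$, Lemma 4(a,b) gives $S/8\ge2D+m$. If $m\ge m_1$, this and Lemma 5(a) prove (8). If $m\le m_1$, Lemmas 4(c) and 5(c) give

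$$S/8+\Lambda^2\sigma\ge c_3\Lambda^2\min\{m^2,1\}-O(\tau+\zeta).$$

When $m\le m_0$, the first term on the right is at least $2D$. When $m\ge m_0$, the unused $S/8$ is at least $2D$. So (8) holds.

Now suppose that $\max\{h,h'\}>h_0$. If $\tau\ge h_0/2$, then $D$ and $\sigma$ are $O(1)=O(\tau)$. Otherwise $h,h'\ge h_0/2$ and $m\le1$, and so $D=O(\tau)$. In that case either $h\ge\frac1{100}$ and $\sigma=0$, or Lemmas 4(c) and 5(b) apply. This proves (8) in all cases.

Finally, add Lemmas 2 and 3. Choose $Q$ to absorb the term $k\|q-q'\|^2$, and $M$ to absorb all terms in $\tau$. □

**Proof of Theorem 2.**

*The instance.* Define

$$H(w)=\sup_{A:\,t\ge t_0}\{V_A+\langle g_A,w-w_A\rangle\}.$$

By (4), $H$ is convex and $O(K^3)$-Lipschitz. Lemma 6 gives $H(w_A)\le V_A+O(\zeta)$. Hence $g_A$ is an $O(\zeta)$-subgradient of $H$ at $w_A$.

Restrict $H$ to the span of all $\iota_z$ and all $X_A$ at the times $i/N$. Its dimension is at most $2|Z|+J(|Z|+|Z|^2)+2T^2|Z|\le T^7$. On this space let

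$$\widetilde H(w)=\min_v\Big\{H(v)+\frac{\kappa-1}2\|v-w\|^2\Big\}.$$

This Moreau envelope is convex, $(\kappa-1)$-smooth and $O(K^3)$-Lipschitz. It is within $O(K^6/\kappa)=O(\zeta)$ of $H$. For $z$ uniform on $Z$, set

$$f(w,z)=\tfrac12\|w\|^2+\widetilde H(w)-N\langle\iota_z,w\rangle .$$

Let $G_0=\|N\iota_z\|=\sqrt{N(M^2+Q^2)}$, and let $\mathcal W$ be the ball of radius $3G_0$ about the origin. The assumptions hold with $\lambda=1$, $L=\kappa$ and $G=5G_0$, so $G^2/(\lambda T)=O(1)$. Rescaling the argument and the value of the objective gives any other pair $(G,\lambda)$. It therefore suffices to prove an error of at least $J/4-O(1)$.

*SGD follows the prescribed path.* With probability at least $1-1/T$, the samples $z_1,\dots,z_T$ are distinct. Assume this, and let $X(t)$ be their path.

Each iterate $w_{i+1}$ is the average of the vectors $N\iota_{z_l}-\nabla\widetilde H(w_l)-\partial\Psi(w_l)$ over $l\le i$. These have norm at most $3G_0$, so the projection is never active. Put $Y_i=\frac iNw_{i+1}$ and $X_i=X(i/N)$, with $X_0=Y_0=0$. Then

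$$Y_i=Y_{i-1}+\iota_{z_i}-\tfrac1N\big(\nabla\widetilde H(w_i)+\partial\Psi(w_i)\big),\qquad X_i=X_{i-1}+\iota_{z_i}-\tfrac1N\bar g_i,$$

where $\bar g_i$ is the average of $g$ over $[\frac{i-1}N,\frac iN)$. The noise cancels in $\Delta_i=Y_i-X_i$.

Up to the first grid time after $t_0$, we have $\|\Delta_i\|=O(K^3t_0)=O(1/K)$. Afterwards, $X(t)/t$ moves by $O(K^8/N)$ between consecutive births. Since $K^{11}/N\le\zeta$, the vector $\bar g_i$ is an $O(\zeta)$-subgradient of $\widetilde H$ at $\frac N{i-1}X_{i-1}$. As $w_i=\frac N{i-1}Y_{i-1}$, it follows that $\langle\nabla\widetilde H(w_i)-\bar g_i,\Delta_{i-1}\rangle\ge-O(\zeta)$. Also $\|\partial\Psi\|\le G/T=O(\zeta)$. Thus

$$\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2+O(\zeta/N)(1+\|\Delta_{i-1}\|)+O(K^6/N^2).$$

Summing gives $\max_i\|\Delta_i\|=O(1/K)$. If $A$ is the realized history at time $1$, then $\|w_T-w_A\|=O(1/K)$.

The vectors $\iota_{z_i}$ are orthogonal. So $\|w_i\|=O(K^3)$ for $i>(1-\alpha)T$, and $\|\hat g\|=O(K^3)$. The conversion moves $w_T$ by at most $(\|\hat g\|+G/T)/(2\kappa)$. Hence $\|\widetilde w-w_A\|=O(1/K)$ as well.

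*The objective is large near $w_A$.* Call a label young if its age is at most $1/K$. The blocks of $g_A$ for the other labels have total norm $O(K)$. The young blocks contribute $O(1)$ to $\langle g_A,w_A\rangle$.

Form $k$ histories from $A$ by replacing the young labels with $k$ disjoint sets of unused labels. This preserves $V$, $\langle g,w\rangle$ and the old blocks of $g$. The young parts of the $k$ slopes are orthogonal to one another and to $w_A$. So the average slope has norm $O(K)+O(K^3/\sqrt k)=O(K)$. Averaging the $k$ affine minorants of $H$ gives

$$H(w)\ge V_A-O(1)-O(K)\|w-w_A\|.$$

By Lemma 4(b) and $R\ge C_1+1$,

$$V_A\ge\tfrac12\sum_je_j(1)^2-O(1)\ge J/4-O(1).$$

For every history with $t\ge t_0$, each of the four parts of $V-\langle g,w\rangle$ is bounded above by $O(1)$. This follows from (3), (5) and the bound on $E$ in Lemma 5. So $H(0)\le O(1)$.

Finally, $\|N\,\mathbb E\iota_z\|=G_0/\sqrt{|Z|}\le1$, and both $w_T$ and $\widetilde w$ have norm $O(1)$. Thus both points satisfy $\mathcal E(w)\ge\phi(w)-\phi(0)\ge J/4-O(1)$. □

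When $\Psi=0$, the minimizer of this instance has norm $O(K^3)$ and lies in the interior of $\mathcal W$. So Theorems 1 and 2 also determine the worst-case rate of the plain last iterate for interior minimizers. The constant $c$ is very small, and we have not tried to optimize it.

### 4.3 Removing the Penalty with the Step Size 2/(λt)

The counter above relies on a special feature of the step size $1/(\lambda t)$: the earliest samples keep the same weight in $w_T$ as the later ones. With a larger constant their weight fades. We exploit this by comparing the run with a copy that skips the first sample.

> **Algorithm 2.** LastSL with a Doubled Step Size
>
> Run Algorithm 1 with its second line replaced by
> $$w_{t+1}=\arg\min_{w\in\mathcal W}\ \langle\nabla f(w_t,z_t),w\rangle+\Psi(w)+\frac{\|w-w_t\|^2}{2\eta_t},\qquad\eta_t=\frac2{\lambda t}.$$

**Theorem 3.** *Under the assumptions of Section 3, Algorithm 2 satisfies*

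$$\mathbb E\,\mathcal E(w_T)+\mathbb E\,\mathcal E(\widetilde w)=O\Big(\frac{G^2}{\lambda T}\Big(1+\sqrt{\kappa^3/T}\Big)\Big).$$

Let $w_t'$ be the run of Algorithm 2 on $z_2,z_3,\dots$. It has the same law as $w_t$. Define

$$D_t=\mathbb E\|w_{t+1}-w_t'\|^2,\qquad b_t=\mathbb E[F(w_t)+\Psi(w_{t+1})]-\phi(w_*),\qquad\gamma_t=\eta_t-\eta_{t+1}.$$

The proof rests on the following lemma.

**Lemma 7.** *For $t+1\ge2\kappa$,*

$$D_{t+1}\le\Big(1-\frac4{t+1}+\frac{8\kappa}{(t+1)^2}\Big)D_t+2\gamma_t(b_{t+1}-b_t)+2\gamma_t^2G^2 .$$

**Proof of Lemma 7.** Write $x=w_{t+1}$, $y=w_t'$, $\eta=\eta_{t+1}$ and $f=f(\cdot,z_{t+1})$. The next iterates are

$$x^+=x-\eta(\nabla f(x)+s_x),\qquad y^+=y-(\eta+\gamma_t)(\nabla f(y)+s_y).$$

Here $s_x$ and $s_y$ are subgradients, at $x^+$ and $y^+$, of $\Psi$ plus the indicator of $\mathcal W$. Put $v=x-y$, $v^+=x^+-y^+$ and $g=\nabla f(x)-\nabla f(y)$. Since $\langle s_x-s_y,v^+\rangle\ge0$,

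$$\|v^+\|^2\le\|v\|^2-\|v^+-v\|^2-2\eta\langle g,v^+\rangle+2\gamma_t\langle\nabla f(y)+s_y,v^+\rangle .$$

We have $\|g\|^2\le L\langle g,v\rangle$, $\langle g,v\rangle\ge\lambda\|v\|^2$ and $\eta L\le1$. Young's inequality therefore gives

$$-2\eta\langle g,v^+\rangle\le-2\eta\lambda(1-\eta L)\|v\|^2+\tfrac12\|v^+-v\|^2 .$$

Convexity and Young's inequality give

$$2\gamma_t\langle\nabla f(y)+s_y,v^+\rangle\le2\gamma_t\big[f(x)-f(y)+\Psi(x^+)-\Psi(y^+)\big]+2\gamma_t^2G^2+\tfrac12\|v^+-v\|^2 .$$

The sample $z_{t+1}$ is independent of $(x,y)$, and the two runs have the same law. So the bracket has expectation $b_{t+1}-b_t$. □

**Proof of Theorem 3.** Let $a_t=\mathbb E\,\mathcal E(w_t)$, $r_t^2=\mathbb E\|w_t-w_*\|^2$ and $\epsilon=G^2/(\lambda T)$. The optimality condition of the proximal step gives $\|w_{t+1}-w_t\|\le2G\eta_t$ and

$$2\eta_ta_t\le(1-\lambda\eta_t)r_t^2-r_{t+1}^2+4\eta_t^2G^2.\tag{9}$$

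In particular, $|b_t-a_t|\le4G^2/(\lambda t)$. Multiplying (9) by $\lambda t^2/4$ and summing, as in [10], gives

$$\sum_{t\le n}ta_t+\frac{\lambda n^2}4r_{n+1}^2\le\frac{4G^2n}\lambda.\tag{10}$$

Let $t_1=\lceil4\kappa\rceil$. If $T\le t_1$, then $a_T\le2Gr_T=O(\epsilon\sqrt T)$, which is within the claimed bound. So assume $T>t_1$.

Put $\omega_t=(t+4\kappa)^4$. For $t\ge t_1$, the factor multiplying $D_t$ in Lemma 7 is at most $1-4/(t+1+4\kappa)\le\omega_t/\omega_{t+1}$. With $\pi_t=\omega_{t+1}\gamma_t$, we obtain

$$\omega_TD_T\le\omega_{t_1}D_{t_1}+2\sum_{t=t_1}^{T-1}\pi_t(b_{t+1}-b_t)+O(G^2T/\lambda^2).$$

By (10), the first term is $O(G^2\kappa^3/\lambda^2)$. Since $\gamma_t=2/(\lambda t(t+1))$, we have $\pi_t=O(t^2/\lambda)$ and $|\pi_t-\pi_{t-1}|=O(t/\lambda)$. Sum by parts, using (10) and $-b_{t_1}\le4G^2/(\lambda t_1)$. The middle term is then at most $O(T^2a_T/\lambda+G^2T/\lambda^2)$. Therefore

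$$G^2TD_T=O\big(\epsilon^2(1+\kappa^3/T)+\epsilon a_T\big).$$

Because $w_T'$ has the law of $w_T$, the triangle inequality gives $|r_T-r_{T+1}|\le\sqrt{D_T}$. Now (9) at $t=T$ and (10) yield

$$a_T\le\frac{\lambda T}4(r_T+r_{T+1})\sqrt{D_T}+4\epsilon=O\Big(\sqrt{\epsilon^2(1+\kappa^3/T)+\epsilon a_T}\Big).$$

Solving for $a_T$ proves the bound for $w_T$. For $\widetilde w$, apply Lemma 1 with $v=w_T$, together with (10) and $\mathbb E\|\operatorname{avg}\xi_t\|^2\le G^2/(\alpha T)$. □

The step size in Theorem 3 does not depend on $T$, so the bound for the last solution holds at every time. Table 1 compares the results.

**TABLE 1.** Error of the converted last solution, in units of $G^2/(\lambda T)$

| Source | Step size | Bound | Conditions |
|---|---|---|---|
| [1], leading term | $1/(\lambda t)$ | $O(\kappa\log(\log T/\delta))$ | probability $1-2\delta$ |
| Theorem 1 | $1/(\lambda t)$ | $O(\log\kappa+\log(1/\delta))$ | probability $1-\delta$, $T\ge\kappa$ |
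| Theorem 2 | $1/(\lambda t)$ | $\Omega(\log\kappa)$ | $\kappa_0\le\kappa\le T$, high dimension, small $\Psi$ |
| Theorem 3 | $2/(\lambda t)$ | $O(1)$ | in expectation, proximal steps, $T\ge\kappa^3$ |

## 5 Conclusion

For i.i.d. smooth and strongly convex losses with bounded gradients and $T\ge\kappa$, the factor $\kappa$ in the bound for LastSL can be reduced to $\log\kappa$. No dimension-free bound can reduce it further, even under additive noise. With a doubled step size and proximal steps on the regularizer, the factor disappears in expectation once $T\ge\kappa^3$.

We have not determined the smallest dimension in which the lower bound holds, the rate for step-size constants strictly between $1$ and $2$, or whether the threshold $\kappa^3$ can be lowered.

## References

[1] W. Zhang, L. Zhang, Z. Jin, R. Jin, D. Cai, X. Li, R. Liang, and X. He, "Sparse learning with stochastic composite optimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2017.

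[2] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," in *Proc. ICML*, 2012.

[3] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[4] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[5] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. COLT*, 2019.

[6] Z. Liu and Z. Zhou, "Revisiting the last-iterate convergence of stochastic gradient methods," arXiv:2312.08531.

[7] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," preprint, 2023.

[8] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," in *Proc. COLT*, 2019.

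[9] K. Chen, Y. Feng, and T. Wang, "Revisiting stochastic gradient descent for strongly convex objectives: Tight uniform-in-time bounds," arXiv:2508.20823.

[10] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," preprint, 2012.

[11] G. Kornowski and O. Shamir, "Gradient descent's last iterate is often (slightly) suboptimal," arXiv:2604.13870.

[12] "Optimal last-iterate rates for strongly convex stochastic gradient descent," arXiv:2612.41420.

[13] G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet, "Last-iterate complexity of SGD for convex and smooth stochastic problems," arXiv:2507.14122.

[14] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[15] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469.

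[16] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "New bounds for the last iterate of the stochastic subgradient method," arXiv:2606.24879.

[17] G. Beretta, T. Cesari, and R. Colomboni, "The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one," arXiv:2610.30143.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[19] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. ICML*, 2016.

[20] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, 1971.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.
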